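# Facets of the Pareto set in multi-objective discounted dynamic programming

Claude

*Autonomous unpublished manuscript*

**An output-polynomial algorithm for bounded action sets and positive initial distributions, with an exponent that is optimal under SETH**

**Abstract** The Pareto set of a Markov Decision Process (MDP) with $N$ discounted objectives can be described by its vertices, or by the facets of its upper image, that is, of the performance set plus the non-negative orthant. Neighbour Search constructs the first description. The second can be exponentially shorter, and it is the subject of this paper. We present an algorithm called Facet Completion (FC), which averages the normals of a few known facets and solves the Bellman equation for the average. For an MDP with rational data of length $L$, a positive initial distribution and at most $k\ge2$ actions per state, FC lists all $F$ facets in time $F^k\,\mathrm{poly}(L)$. The polynomial depends neither on $N$ nor on $k$, and no non-degeneracy is assumed. The exponent is optimal for every $k\ge2$: under the Strong Exponential Time Hypothesis (SETH), with $N$ part of the input, time $F^{k-\varepsilon}L^{O(1)}$ is impossible for any $\varepsilon>0$. If either the bound on the actions or the positivity of the initial distribution is dropped, no algorithm is polynomial in $F$ and $L$ unless $\mathrm P=\mathrm{NP}$.

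**Keywords** Multi-objective optimization · Markov Decision Process (MDP) · Facet enumeration · Output-sensitive complexity

## 1 Introduction

When a stochastic system is controlled with several goals in mind, the Decision Maker needs to know which combinations of targets can be met, and at what rates one objective is traded for another. In a finite discounted MDP each policy $\pi$ has a vector of costs $V(\pi)\in\mathbb R^N$. The target vectors that some policy meets or beats form a polyhedron, called the *upper image*, whose minimal points are the Pareto set. Each facet of this polyhedron is an irredundant constraint on the targets, and its normal gives the rates of trade-off. The list of facets therefore answers both questions.

The basic tool for exploring the upper image is the scalar problem

$$\langle w,V(\pi)\rangle\to\min_\pi ,\qquad w\ge0. \tag{1}$$

Chatterjee et al. [2006] studied approximations of the Pareto set. Dorini and Savić [2009] construct it exactly, by Neighbour Search (NS). Assuming a positive initial distribution, they show that the weights for which a vertex is optimal can be read from its Q-function. They then walk along Pareto edges, solving polynomially many linear programs per vertex whatever the value of $N$. A related traversal was later given by Li et al. [2024].

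Methods that apply to general linear problems include outer approximation (Benson [1998]) and Optimistic Linear Support (Roijers et al. [2015]). For a fixed number of objectives, Bökler and Mutzel [2015] bound the time needed to list the vertices by a polynomial in the input and the output, and Bökler et al. [2021] do the same for the facets.

All these exact methods generate every Pareto vertex. However, an MDP with two actions per state can have $2^n$ Pareto vertices and only $3n$ facets (Example 2). On such a model they take time exponential both in the input and in the number of facets. For general projections of polytopes, no facet algorithm is polynomial in input and output unless $\mathrm P=\mathrm{NP}$ (Tiwary [2008]). The question is whether the structure that makes the vertices of an MDP accessible does the same for its facets.

This paper shows that the answer is governed by the number $k$ of actions per state. With a positive initial distribution and $k\ge2$, the $F$ facets can be listed in time $F^k$ times a polynomial in the input, for any number of objectives (Theorem 2). Under SETH, with $N$ part of the input, no smaller exponent is possible (Theorem 3). As far as we know, no output-polynomial facet algorithm was previously available for this class of MDPs, even for $k=2$. The starting point is the operation behind the Cross Neighbour Search of Dorini and Savić: faces intersect exactly when their sets of optimal actions intersect in every state.

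Several ingredients have precedents. Closing a list under an operation on pairs is the principle of Pottier's [1996] completion procedure, and of the algorithms for hyperplanes and circuits of matroids by Seymour [1994] and Khachiyan et al. [2005]. These list the facets of zonotopes, which arise from two-action MDPs whose states do not interact. Berzins [2023] builds the polyhedral complex of a feed-forward ReLU network one neuron at a time; an MDP with cycles offers no such order. Our Helly condition is a geometric counterpart of bounded conformality in hypergraph dualization (Khachiyan et al. [2007]). The lower bound uses the splitting of variables into blocks (Williams [2005]), repeated folding (Telgarsky [2016]) and the time-out argument of Lawler et al. [1980]. Signed coefficients are removed by adding a common concave term, much as in Zhang et al. [2018].

The paper has three parts. Section 2 describes FC for a generic convex polytope, section 3 applies it to MDPs, and section 4 gives the lower bounds. Conclusions follow in section 5, and the proofs are collected in the Appendix.

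### 1.1 Notation and basic definitions

The scalar product is written $\langle\cdot,\cdot\rangle$, and $e^1,\dots,e^N$ are the unit vectors of $\mathbb R^N$. The *closed* simplex of weights is

$$W=\Big\{w\in\mathbb R^N_+\ \Big|\ \sum_i w_i=1\Big\}.$$

Input data are rational, and $L$ is their length in bits. In upper bounds, $\mathrm{poly}(L)$ stands for a polynomial that depends on no parameter of the problem.

**Definition 1** An algorithm that lists $F$ objects is *output-polynomial* if its running time is polynomial in $F$ and $L$. It has *polynomial delay* if the time before, between and after the outputs is polynomial in $L$.

**Definition 2** Let $\kappa\ge2$. A polyhedron is *$\kappa$-Helly* if every family of its facets with empty intersection contains a subfamily of at most $\kappa$ facets with empty intersection.

Of SETH (Impagliazzo and Paturi [2001]) we use only the following consequence. For no $\delta>0$ can the satisfiability of CNF formulas with $n$ variables and $m$ clauses be decided in time $2^{(1-\delta)n}(n+m)^{O(1)}$.

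## 2 The Facet Completion approach for constructing Pareto sets of convex polytopes

### 2.1 The problem

Consider finitely many decisions, whose cost vectors form a non-empty set $S\subset\mathbb Q^N$. Randomization gives the performance set $D=\mathrm{conv}(S)$. The upper image is $P=D+\mathbb R^N_+$. For $w\in\mathbb R^N_+$ and $s\in P$ put

$$h(w)=\min_{s'\in S}\langle w,s'\rangle,\qquad W(s)=\{w\in W\mid\langle w,s\rangle=h(w)\}.$$

The polytope $W(s)$ is the *preference set* of $s$. Since $P$ is full-dimensional, the following facts are standard (Schrijver [1986], Chapter 8).

- **(P1)** Each facet of $P$ equals $\{s\in P\mid\langle u,s\rangle=h(u)\}$ for exactly one $u\in W$, called its *facet weight*. The unit vectors are facet weights.
- **(P2)** The inequalities $\langle w,s\rangle\ge h(w)$, $w\ge0$, describe $P$. Those given by facet weights suffice, and any finite system describing $P$ contains a positive multiple of each of them.
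- **(P3)** The vertices of $W(s)$ are the weights of the facets that contain $s$.

Let $\mathcal U$ be the set of facet weights and $F=|\mathcal U|$. The problem is to list the pairs $(u,h(u))$, $u\in\mathcal U$.

This list determines the Pareto set. A point of $P$ is Pareto iff its preference set contains a strictly positive vector. By (P3), this happens iff the weights of the facets containing it have a strictly positive sum.

**Definition 3** A non-empty set $T\subseteq\mathcal U$ is *compatible* if its facets have a common point. Its *barycentre* is $\bar u(T)=|T|^{-1}\sum_{u\in T}u$. A vector $w\in W$ is *resolved* by $U\subseteq\mathcal U$ if it lies in the convex hull of a compatible subset of $U$.

**Proposition 1** *Let $T\subseteq\mathcal U$ be non-empty, and let $w=\sum_{u\in T}\lambda_uu$ with all $\lambda_u>0$. Then*

$$h(w)\ge\sum_{u\in T}\lambda_uh(u),$$

*with equality iff $T$ is compatible. In that case the facets of $T$ have a common point in $S$.*

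### 2.2 The algorithm

The difficulty is to recognise that a list of facets is complete without inspecting the vertices of the polyhedron it defines. The next result replaces those vertices by barycentres of small subsets of the list.

**Proposition 2** *Let $P$ be $\kappa$-Helly, and let $U\subseteq\mathcal U$ contain the unit vectors. Then $U=\mathcal U$ iff $\bar u(T)$ is resolved by $U$ for every $T\subseteq U$ with $2\le|T|\le\kappa$.*

The proof considers the linear program

$$\sum_{u\in U}\lambda_uh(u)\to\max,\qquad \sum_{u\in U}\lambda_uu=w,\quad\lambda\ge0. \tag{2}$$

If the support of a solution is incompatible, then so is some part of it with at most $\kappa$ elements. Exchanging that part for a resolution of its barycentre improves the solution.

FC enforces the criterion through a procedure called *Facet Detection*, written $\mathbf{detect}(w)$. It returns a compatible set of at most $N$ facet weights whose convex hull contains $w$. Its implementation is given in section 2.3.

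**Algorithm 1** Facet Completion

**Input:** the procedure $\mathbf{detect}$ and an integer $\kappa\ge2$.

**Step 0** (Initialization). Start the list $U=(u^1,u^2,\dots)$ with $e^1,\dots,e^N$. Set $j:=2$.

**Step 1** IF $j>|U|$ THEN terminate.

**Step 2** For every $T\subseteq\{u^1,\dots,u^j\}$ with $u^j\in T$ and $2\le|T|\le\kappa$, run $\mathbf{detect}(\bar u(T))$. Append to $U$ each returned weight that is not yet listed.

**Step 3** Set $j:=j+1$ and go to Step 1.

**Output:** the list $U$.

**Theorem 1** *If $P$ is $\kappa$-Helly, Algorithm 1 terminates with $U=\mathcal U$ after at most $F^\kappa$ calls of $\mathbf{detect}$. For each $t\le F$, the $t$-th weight is listed within the first $t^\kappa$ calls.*

**Example 1** Let $S=\{e^1,e^2,e^3\}$, so that $h(w)=\min(w_1,w_2,w_3)$. The facet weights are the unit vectors and $(\frac13,\frac13,\frac13)$. Any two unit vectors are compatible, so the initial list already resolves all its midpoints. The missing facet is revealed by the triple. Here $P$ is 3-Helly but not 2-Helly.

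### 2.3 Facet Detection

We use the algorithmic Carathéodory theorem (Grötschel et al. [1988], Theorem 6.5.11). It applies to a rational polytope given by a separation oracle and by a bound on the length of each defining inequality. Any rational point of such a polytope can be written, in oracle-polynomial time, as a convex combination of affinely independent vertices.

To run $\mathbf{detect}(w)$, find $s\in S$ minimizing $\langle w,\cdot\rangle$, and apply this theorem to $w\in W(s)$. By (P3) the vertices obtained are compatible facet weights. The set $W(s)$ is cut out of $W$ by the inequalities $\langle w',s'-s\rangle\ge0$, $s'\in S$, so separating a point $w'$ takes one scalar problem.

The Helly property also passes from a feasible region to its upper image. This gives a first application.

**Corollary 1** *Consider a multi-objective linear program whose feasible region is a non-empty polytope, given by inequalities and known to be $\kappa$-Helly. The facets of its upper image can be listed in time $F^\kappa\,\mathrm{poly}(L)$.*

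## 3 The Facet Completion approach for constructing Pareto sets of Multi-Objective Markov Decision Processes

### 3.1 The problem

An MDP has a finite state space $X$, finite action sets $A(x)$, transition probabilities $p(y|x,a)$, costs $g(x,a)\in\mathbb Q^N$, a discount factor $\beta\in(0,1)$ and an initial distribution $\mu$. For a stationary non-randomized policy $\varphi$, the cost-to-go $J$, the Q-function and the performance are determined by

$$Q(\varphi,x,a)=g(x,a)+\beta\sum_yp(y|x,a)J(\varphi,y),$$

$$J(\varphi,x)=Q(\varphi,x,\varphi(x)),\qquad V(\varphi)=\sum_x\mu(x)J(\varphi,x).$$

Let $S$ be the set of all vectors $V(\varphi)$. Then $D=\mathrm{conv}(S)$ is the performance set of all policies (see Dorini and Savić [2009], section 3.1).

For $w\ge0$, the Bellman function $v^w$ is the unique solution of

$$v^w(x)=\min_{a\in A(x)}\Big[\langle w,g(x,a)\rangle+\beta\sum_yp(y|x,a)v^w(y)\Big],\qquad x\in X. \tag{3}$$

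It is computable in polynomial time by linear programming, and $h(w)=\sum_x\mu(x)v^w(x)$ (Puterman [1994], Chapter 6). Let $A^w(x)$ be the set of minimizers in (3). These sets form the *Bellman submodel* $M^w$, and $\varphi\in M^w$ means that $\varphi(x)\in A^w(x)$ for all $x$.

**Definition 4** An MDP is *covering* if, starting from $\mu$, every stationary non-randomized policy visits every state with positive probability.

An MDP is covering if $\mu(x)>0$ for all $x$, which is the hypothesis of Neighbour Search. It is also covering, for any $\mu$, if every such policy induces an irreducible chain.

### 3.2 Facet Detection for MDPs

The next statement is the description of preference sets by Dorini and Savić (their Propositions 4, 5 and 7), in a form that allows zero weights and arbitrary $\varphi$.

**Proposition 3** *In a covering MDP, the following are equivalent for $w\in W$ and a stationary non-randomized policy $\varphi$:*

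- *(i) $w\in W(V(\varphi))$;*
- *(ii) $\varphi\in M^w$;*
- *(iii) $\langle w,Q(\varphi,x,a)-J(\varphi,x)\rangle\ge0$ for all $x\in X$, $a\in A(x)$.*

*When they hold, $v^w=\langle w,J(\varphi,\cdot)\rangle$, and $A^w(x)$ consists of the actions giving equality in (iii).*

Facet Detection therefore needs only one Bellman equation.

**Algorithm 2** $\mathbf{detectMDP}$

**Input:** a covering MDP and $w\in W$.

**Step 1** Solve (3), choose $\varphi\in M^w$, and compute $J(\varphi,\cdot)$ and $Q(\varphi,\cdot,\cdot)$.

**Step 2** Write $w$ as a convex combination of at most $N$ vertices of the polytope cut out of $W$ by the inequalities (iii).

**Step 3** For each of these vertices $u$, set $h(u):=\langle u,V(\varphi)\rangle$ and read $M^u$ from the equalities in (iii).

**Output:** the triples $(u,h(u),M^u)$.

Because submodels are products over the states, incompatibility is always witnessed in a single state.

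**Proposition 4** *In a covering MDP, a non-empty set $T\subseteq\mathcal U$ is compatible iff*

$$\bigcap_{u\in T}A^u(x)\neq\emptyset\quad\text{for every }x\in X. \tag{4}$$

*Consequently:*

- *(a) if $k\ge2$ and $|A(x)|\le k$ for all $x$, then $P$ is $k$-Helly;*
- *(b) if each $A(x)$ has a linear order in which $A^w(x)$ is an interval for all $w\in W$, then $P$ is 2-Helly.*

### 3.3 The algorithm

FC for MDPs is Algorithm 1 with $\mathbf{detectMDP}$. In Step 0, equation (3) is solved for each unit vector.

**Theorem 2** *Consider a covering MDP with any number of objectives and at most $k\ge2$ actions per state.*

- *(a) FC with $\kappa=k$ lists all facets of the upper image, with their Bellman submodels, in time $F^k\,\mathrm{poly}(L)$. The first $t\le F$ facets are listed in time $t^k\,\mathrm{poly}(L)$.*
- *(b) If the MDP is known to satisfy the interval condition of Proposition 4(b), FC with $\kappa=2$ achieves both bounds with exponent 2, however large $k$ is.*
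- *(c) A variant of FC solves at most $F$ Bellman equations in total, at the price of at most $F^\kappa$ linear programs of the form (2).*

The variant in (c) solves (2) for each barycentre, and calls $\mathbf{detectMDP}$ only if the support of the solution fails test (4). As in Cross Neighbour Search, an intersection of submodels takes the place of a Bellman equation.

The output also describes the Pareto policies. By Proposition 3, $\varphi$ is Pareto iff the facet weights $u$ with $\varphi\in M^u$ have a strictly positive sum.

**Example 2** Take $n$ absorbing states, a uniform $\mu$ and $N=2n$. The two actions of state $x$ cost $e^{2x-1}$ and $e^{2x}$. Then $P$ is the product of $n$ copies of

$$\{s\in\mathbb R^2_+\mid s_1+s_2\ge 1/(n(1-\beta))\}.$$

NS visits $2^n$ Pareto vertices. FC finds the $3n$ facets and proves the list complete in polynomial time.

**Example 3** A reservoir holds $x\in\{0,\dots,K\}$ units and releases $a\in\{0,\dots,x\}$. The next state is $\min(K,x-a+\zeta)$, where the inflows $\zeta$ are independent, identically distributed non-negative integers. Each objective is the sum of a convex non-increasing function of $a$ and one of $x-a$.

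For $w\ge0$ the Bellman operator preserves convex non-increasing sequences, since truncation at $K$, averaging and infimal convolution all do. Hence the bracket in (3) is convex in $a$, and $A^w(x)$ is an interval. With $\mu>0$, Theorem 2(b) gives time $F^2\,\mathrm{poly}(L)$ for any number of objectives and release levels.

## 4 Optimality of Facet Completion

### 4.1 The lower bounds

**Theorem 3** *Fix a rational discount factor $\beta\in(0,1)$, and let $N$ be part of the input. Consider the problem of listing the facets of the upper image of an MDP.*

- *(a) Let $k\ge2$, $\varepsilon>0$ and $c>0$. Under SETH, no algorithm runs in time $O(F^{k-\varepsilon}L^c)$ on all MDPs with uniform initial distribution and at most $k$ actions per state.*
- *(b) Unless $\mathrm P=\mathrm{NP}$, there is no output-polynomial algorithm for MDPs with uniform initial distribution and unrestricted action sets.*
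- *(c) Unless $\mathrm P=\mathrm{NP}$, there is no output-polynomial algorithm for MDPs with a single initial state and at most two actions per state, if they are not required to be covering.*

Under SETH, then, facets cannot be listed with polynomial delay even for two actions and a positive $\mu$. The problem for covering MDPs with $k$ actions lies exactly at level $k$ of the incremental-time hierarchy of Capelli and Strozecki [2017].

One might wish to count in $F$ only the facets with strictly positive weights, which consist entirely of Pareto points. The next result shows that this would make the problem intractable.

**Proposition 5** *It is NP-hard to decide whether the upper image has a strictly positive facet weight, even for MDPs with uniform initial distribution and two actions per state.*

### 4.2 Circuits as MDPs

**Definition 5** A *min-circuit* with input $w\in\mathbb R^N_+$ is a sequence of gates $z_1,\dots,z_r$. Each gate $z_j$ is the minimum of some linear forms in $w,z_1,\dots,z_{j-1}$, with integer coefficients of either sign. The *fan-in* is the largest number of forms in one gate, and $z_r$ is the *output*.

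Although transition probabilities are non-negative, an MDP can reproduce such a circuit with one action per form.

**Proposition 6** *Given a min-circuit of fan-in at most $k$, one can construct in polynomial time an MDP with discount factor $\beta$, uniform initial distribution and at most $k$ actions per state, with the following properties.*

- *(a) The output vanishes on $\mathbb R^N_+$ iff it vanishes at every facet weight.*
- *(b) Let $R\subset\mathbb R^N_+$ be finite. Suppose that for each $w\ge0$ there is $\lambda\ge0$ such that*

$$w=\sum_{u\in R}\lambda_uu,\qquad z_j(w)=\sum_{u\in R}\lambda_uz_j(u)\quad\text{for all } j. \tag{5}$$

*Then $F\le|R|$.*

### 4.3 The circuit of a formula

Let $\Phi$ be a CNF formula with $n$ variables and $m\ge1$ clauses, and let $k\ge2$. After adding unused variables, split the variables into $k$ blocks of size $q=\lceil n/k\rceil$. Block $j$ receives the inputs $\xi_{j,0}$, $\eta_{j,0}$ and $y_{j,1},\dots,y_{j,m}$, so that $N=k(m+2)$. In what follows the minima are gates, and the other symbols abbreviate linear forms.

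For each clause $i$, put

$$\gamma_i=\min_{j}y_{j,i},\qquad t_{j,i}=y_{j,i}-\gamma_i. \tag{6}$$

For each block $j$ and $l=1,\dots,q$, put

$$\begin{aligned}
\xi_{j,l}&=\min(\xi_{j,l-1},\eta_{j,l-1}), & d^+_{j,l}&=\xi_{j,l-1}-\xi_{j,l},\\
d^-_{j,l}&=\eta_{j,l-1}-\xi_{j,l}, & \eta_{j,l}&=d^+_{j,l}+d^-_{j,l}.
\end{aligned} \tag{7}$$

The forms $d^+_{j,l}$ and $d^-_{j,l}$ represent the $l$-th variable of block $j$ and its negation. Let $c_{j,i}$ be the sum of the forms representing those literals of clause $i$ that belong to block $j$. Put

$$\theta_{j,0}=\min(\xi_{j,q},\eta_{j,q}),\qquad\theta_{j,i}=\min(\theta_{j,i-1},\ t_{j,i}+c_{j,i}),\quad i=1,\dots,m. \tag{8}$$

The output is $\omega=\min_j\theta_{j,m}$. The circuit has fan-in $k$ and size polynomial in $n+m+k$.

**Proposition 7** *The output $\omega$ vanishes on $\mathbb R^N_+$ iff $\Phi$ is unsatisfiable. In that case, condition (5) holds for a set $R$ with*

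$$|R|\le F_0:=m+k(2m+3)2^{q}.$$

Thus an unsatisfiable formula gives at most about $2^{n/k}$ facets, yet confirming that their list is complete rules out all $2^n$ assignments.

## 5 Summary and Conclusions

Facet Completion constructs the Pareto set from its facets, without enumerating its vertices. In a covering MDP with at most $k\ge2$ actions per state, facets that fail to meet include at most $k$ that already fail to meet. It is then enough to test the barycentres of at most $k$ known facet weights, which takes time $F^k\,\mathrm{poly}(L)$ for any number of objectives. Under SETH this exponent cannot be lowered. Unless $\mathrm P=\mathrm{NP}$, an output-polynomial bound is lost if either hypothesis is simply removed.

The lower bounds let $N$ grow with the instance, so they do not determine the best exponent when both $N$ and $k$ are fixed. FC also stores its whole list. Whether the same time can be achieved with memory polynomial in $L$ is left open.

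## A Proofs

**Proof (Proposition 1)** Let $s\in S$ minimize $\langle w,\cdot\rangle$. Then

$$h(w)=\sum_{u\in T}\lambda_u\langle u,s\rangle\ge\sum_{u\in T}\lambda_uh(u).$$

If equality holds, then $\langle u,s\rangle=h(u)$ for each $u\in T$, so $s$ lies on all the facets of $T$. Conversely, if $s'\in P$ lies on all of them, then $h(w)\le\langle w,s'\rangle=\sum\lambda_uh(u)$. ∎

**Proof (Proposition 2)** Every $w\in W$ lies in $W(s)$ for some $s\in S$. By (P3), it is resolved by $\mathcal U$. This proves necessity.

For sufficiency, fix $w\in W$. Program (2) is feasible because $U$ contains the unit vectors. Its feasible set is compact because the constraints imply $\sum\lambda_u=1$. Let $\lambda$ be optimal. We claim that its support is compatible.

If not, the Helly property gives an incompatible subset $T$ of the support with $|T|\le\kappa$. Facets are non-empty, so $|T|\ge2$. By hypothesis, $\bar u(T)=\sum_{u\in U}\nu_uu$ for some $\nu\ge0$ with compatible support. Proposition 1, applied twice, gives

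$$\sum_{u\in U}\nu_uh(u)=h(\bar u(T))>\frac1{|T|}\sum_{u\in T}h(u).$$

Let $\mathbf 1_T$ be the indicator vector of $T$. For small $\delta>0$, the vector $\lambda+\delta(\nu-\mathbf 1_T/|T|)$ is non-negative, because $\lambda$ is positive on $T$. It satisfies the equations of (2) and has a larger objective value. This contradiction proves the claim.

Now take $w\in\mathcal U$, and let $s$ be a common point of the facets in the support of $\lambda$. The weights in this support belong to $W(s)$, and so does their convex combination $w$. Hence the facet of $w$ contains $s$, and by (P3) $w$ is a vertex of $W(s)$. A vertex is a convex combination of points of the polytope only if it is one of them. Therefore $w\in U$. ∎

**Proof (Theorem 1)** Only facet weights are listed, each once, so the algorithm terminates. Every subset $T$ of the final list with $2\le|T|\le\kappa$ is treated exactly once, when $j$ is its largest index. From then on $\bar u(T)$ is resolved. Proposition 2 gives $U=\mathcal U$.

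A set of $j$ elements has at most $j^\kappa$ non-empty subsets of size at most $\kappa$. This bounds the number of calls up to the end of stage $j$. The $t$-th weight is either initial or appended at a stage $j<t$, and no stage exceeds $F$. ∎

**Proof (Corollary 1)** Let $K$ be the feasible polytope and $G$ the objective matrix, and let $S$ be the image of the vertices of $K$. We may assume $\kappa\le L$, since $K$ has at most $L$ facets.

For $u\in\mathcal U$, let $K_u$ be the face of $K$ on which $\langle u,G\,\cdot\rangle$ is minimal. By Proposition 1, $T$ is compatible iff the faces $K_u$, $u\in T$, have a common point. Each $K_u$ is the intersection of the facets of $K$ that contain it, an empty family giving $K$ itself.

If $T$ is incompatible, at most $\kappa$ of all these facets therefore have empty intersection. For each of them choose one $u\in T$ whose face it contains. The chosen weights are incompatible, so $P$ is $\kappa$-Helly.

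Points of $S$ have length $\mathrm{poly}(L)$. By (P3) so do the facet weights, and hence so do the barycentres. Each call of $\mathbf{detect}$ takes time $\mathrm{poly}(L)$ by section 2.3. Membership in the list is tested in time $\mathrm{poly}(L)$ using a search tree. Theorem 1 completes the proof. ∎

**Proof (Proposition 3)** Let $\Delta(x,a)$ be the bracket in (3) minus $v^w(x)$. Then $\Delta(x,a)\ge0$, with equality iff $a\in A^w(x)$. Put $\rho(x)=\sum_{t\ge0}\beta^t\,\mathbb P^\varphi_\mu(x_t=x)$. Taking the expectation of the telescoping sum $\sum_t\beta^t\Delta(x_t,\varphi(x_t))$ gives

$$\langle w,V(\varphi)\rangle-h(w)=\sum_x\rho(x)\Delta(x,\varphi(x)).$$

In a covering MDP all $\rho(x)$ are positive, so (i) and (ii) are equivalent.

If (ii) holds, $v^w$ solves the evaluation equations of $\varphi$ with costs $\langle w,g\rangle$. Hence $v^w=\langle w,J(\varphi,\cdot)\rangle$. The left side of (iii) then equals $\Delta(x,a)$, which proves (iii) and the description of $A^w(x)$.

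Conversely, suppose that (iii) holds. It holds with equality at $a=\varphi(x)$, so $\langle w,J(\varphi,\cdot)\rangle$ solves (3), with $\varphi(x)$ as a minimizer. Uniqueness gives (ii). ∎

**Proof (Proposition 4)** By Proposition 1, $T$ is compatible iff some $V(\varphi)$ lies on all its facets. By Proposition 3, this means that $\varphi\in M^u$ for all $u\in T$. The actions of $\varphi$ can be chosen separately in each state, which gives (4).

Let $T$ be incompatible, and let $x$ be a state where (4) fails. For (a), choose for each $a\in A(x)$ one $u\in T$ with $a\notin A^u(x)$. These weights, at most $k$ in number, already violate (4). For (b), among intervals with no common element, the one that ends first is disjoint from the one that starts last. ∎

**Proof (Theorem 2)** By Proposition 3 and (P3), Algorithm 2 is a correct Facet Detection and returns the correct values and submodels. Proposition 4 and Theorem 1 then give correctness and the number of calls in (a) and (b).

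We may assume $k\le L$. The vectors $J(\varphi,x)$ solve linear systems made of input data, so the inequalities (iii) have length $\mathrm{poly}(L)$. Facet weights are vertices of the resulting polytopes. Their length is therefore $\mathrm{poly}(L)$, regardless of the stage at which they are found, and the same is true of barycentres of at most $k$ of them. Hence each call, and each membership test in a search tree holding the list, takes time $\mathrm{poly}(L)$.

For (c), solve (2) with $w=\bar u(T)$ and the current list before each call. If the support of the optimal solution passes test (4), then $w$ is already resolved. The call can be skipped without affecting the proof of Theorem 1.

If the support fails the test, the optimal value is below $h(w)$ by Proposition 1. Then $w$ is not resolved, since a resolution would be a feasible solution of value $h(w)$. The call resolves $w$, so it must add a new weight. There are thus at most $F-N$ calls, in addition to the $N$ Bellman equations of Step 0. ∎

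**Proof (Proposition 5)** Given a CNF formula with $n$ variables and $m$ clauses, write $w=(\tau,\xi_1,\dots,\xi_n,y_1,\dots,y_m)$, so that $N=n+m+1$. For each variable $l$, take the two linear forms $\xi_l-\tau$ and $2\tau-\xi_l$, representing the variable and its negation. For each clause $i$, take $y_i$ minus the sum of the forms of its literals.

For each of these $2n+m$ forms, create an absorbing state with two actions. One costs zero, and the other costs the coefficient vector of the form. The inequalities (iii) then prescribe a weak sign for each form. By (P3), a strictly positive $w\in W$ is a facet weight iff $N-1=n+m$ linearly independent forms vanish at $w$.

Since $\tau>0$, at most one form of each variable vanishes. Hence exactly one must vanish for each variable, and all clause forms must vanish. Any such selection is linearly independent. Declare variable $l$ true if $\xi_l=2\tau$ and false if $\xi_l=\tau$. Then $y_i/\tau$ is the number of true literals in clause $i$. A strictly positive solution therefore exists iff the formula is satisfiable. ∎

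**Proof (Proposition 6)** Let $C\ge1$ be an integer bounding, in every form, the sum of the absolute values of the coefficients of the gates. Put $B=\lceil2Cr/\beta^k\rceil$. Define functions $v_1,\dots,v_r$ of $w$ recursively by

$$z_j=B^jv_j-CB^{j-1}\sum_{i<j}v_i. \tag{9}$$

This system is triangular with non-zero diagonal. So each $v_j$ is a fixed linear combination of gates, and conversely.

Since $C\le B$, the coefficients in (9) have absolute value at most $B^j$. Substituting (9) for the earlier gates, the $a$-th form of gate $j$ becomes

$$\langle b^{j,a},w\rangle+\sum_{i<j}\alpha_{j,a,i}\,v_i,\qquad|\alpha_{j,a,i}|\le CB^{j-1},$$

with integer coefficients. Consequently

$$v_j=\min_a\Big[B^{-j}\langle b^{j,a},w\rangle+\sum_{i<j}B^{-j}\big(\alpha_{j,a,i}+CB^{j-1}\big)v_i\Big]. \tag{10}$$

Take $X=\{0,1,\dots,r\}$. State 0 is absorbing, with one action of zero cost. State $j\ge1$ has one action for each form of gate $j$, with

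$$g(j,a)=B^{-j}b^{j,a},\qquad p(i|j,a)=\frac{\alpha_{j,a,i}+CB^{j-1}}{\beta B^j},\quad1\le i<j.$$

These numbers satisfy

$$0\le p(i|j,a)\le\frac{2C}{\beta B}\le\frac{\beta^{k-1}}r, \tag{11}$$

and the remaining probability goes to state 0. All data have polynomial length. With $v_0=0$, equation (10) is the Bellman equation, so $v^w(j)=v_j(w)$.

*Part (a).* By Proposition 3, every $v^w(j)$ is linear in $w$ on each set $W(V(\varphi))$. By (9), so is the output. These sets cover $W$, and their vertices are facet weights. An output that vanishes at all facet weights therefore vanishes on $W$, and by homogeneity on $\mathbb R^N_+$. The converse is immediate.

*Part (b).* The function $h=\sum_j\mu(j)v_j$ is a linear combination of gates. Hence (5) gives $h(w)=\sum_{u\in R}\lambda_uh(u)$. Every inequality $\langle w,s\rangle\ge h(w)$ is thus a non-negative combination of those belonging to $R$. By (P2), $F\le|R|$. ∎

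**Proof (Proposition 7)** All quantities in (6)–(8) are non-negative for $w\ge0$, and $d^+_{j,l}d^-_{j,l}=0$.

*The folding maps.* Fix a block and omit its index. One step of (7) can be reversed in two ways:

$$(\xi_{l-1},\eta_{l-1})=(\xi_l+\eta_l,\ \xi_l)\qquad\text{or}\qquad(\xi_{l-1},\eta_{l-1})=(\xi_l,\ \xi_l+\eta_l).$$

For any $(\xi_l,\eta_l)\ge0$, the forward step maps both pairs to $(\xi_l,\eta_l)$, and they are its only preimages. The first choice, called *true*, gives $(d_l^+,d_l^-)=(\eta_l,0)$. The second, called *false*, gives $(0,\eta_l)$.

An assignment $\sigma$ of the $q$ variables of the block thus defines a linear map $\Lambda_\sigma$ from $(\xi_q,\eta_q)$ to $(\xi_0,\eta_0)$. The cones $\Lambda_\sigma(\mathbb R^2_+)$ lie in $\mathbb R^2_+$ and cover it. On each of them, all quantities in (7) are linear in $(\xi_q,\eta_q)$.

*The output.* Suppose $\omega(w)>0$. Declare a variable true iff its form $d^+$ is positive. For each clause $i$, (6) gives a block $j$ with $t_{j,i}=0$. Then $c_{j,i}\ge\theta_{j,i}\ge\omega>0$, so some literal of the clause has a positive form. Since $d^+d^-=0$, this literal is true. Hence $\Phi$ is satisfiable.

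Conversely, let $(\sigma_1,\dots,\sigma_k)$ satisfy $\Phi$. Set $(\xi_{j,0},\eta_{j,0})=\Lambda_{\sigma_j}(1,1)$. Then $\theta_{j,0}=1$, and every true literal has a form equal to some $\eta_{j,l}\ge1$. For each clause $i$, set $y_{j,i}=0$ in one block that satisfies it, and $y_{j,i}=1$ in the others. Then $t_{j,i}+c_{j,i}\ge1$ for all $j$ and $i$, so $\omega=1$.

From now on let $\Phi$ be unsatisfiable. Then $\omega$ vanishes identically, and (5) has to be checked only for the other gates. Call a decomposition of $w$ *additive* if these gates decompose with the same coefficients.

*Separating the blocks.* Let $o^i$ be the input with $y_{1,i}=\dots=y_{k,i}=1$ and all other coordinates zero. At $o^i$ we have $\gamma_i=1$, and every other gate is zero.

Given $w$, let $w^j$ be the input that is zero outside block $j$, has the same $\xi_{j,0}$ and $\eta_{j,0}$ as $w$, and has $y_{j,i}=t_{j,i}(w)$. At $w^j$ all $\gamma_i$ vanish, because $k\ge2$. The gates of block $j$ therefore take the same values as at $w$, and those of the other blocks are zero. Hence

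$$w=\sum_i\gamma_i(w)\,o^i+\sum_jw^j$$

is additive. Put the $m$ vectors $o^i$ in $R$. It remains to decompose inputs supported on one block, for which $t_{j,i}=y_{j,i}$.

*One block.* Fix a block and an assignment $\sigma$. Consider the inputs $(\Lambda_\sigma(\xi_q,\eta_q),t_1,\dots,t_m)$, which depend linearly on the non-negative parameters $(\xi_q,\eta_q,t_1,\dots,t_m)$. The gates $\xi_l$ are linear in these parameters, so only the gates $\theta_i$ need attention.

By (7), $\min(\xi_l,\eta_l)$ is non-increasing in $l$. Thus $\eta_l\ge\theta_0$ for all $l$. If $\sigma$ makes a literal of clause $i$ true, it follows that $c_i\ge\theta_0\ge\theta_{i-1}$, and so $\theta_i=\theta_{i-1}$. Otherwise $c_i=0$ and $\theta_i=\min(\theta_{i-1},t_i)$.

Let $\tau=(\tau_0,\dots,\tau_s)$ consist of $\xi_q$, then $\eta_q$, then the $t_i$ of the clauses of the second kind, in order. Thus $s\le m+1$. Each $\theta_i$ is one of the running minima $\nu_l=\min(\tau_0,\dots,\tau_l)$, at an index that depends only on $\sigma$ and $i$.

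Put $\nu_{s+1}=0$. Let $\chi^l$ be the indicator vector of the positions $0,\dots,l$, and let $f^l$ be that of position $l$. Then

$$\tau=\sum_{l=0}^s(\nu_l-\nu_{l+1})\chi^l+\sum_{l=1}^s(\tau_l-\nu_l)f^l,$$

and all coefficients are non-negative. The sequence of running minima of $\chi^l$ is $\chi^l$ itself, and that of $f^l$ is zero for $l\ge1$. The first sum equals $(\nu_0,\dots,\nu_s)$. So this decomposition is additive for every $\theta_i$. The parameters $t_i$ that do not occur in $\tau$ are supplied by unit vectors, at which all gates vanish.

We have used at most $m+2$ vectors $\chi^l$, and the $m+1$ unit vectors of $\eta_q,t_1,\dots,t_m$. Put the corresponding inputs in $R$, for each of the $k$ blocks and each of the $2^q$ assignments. Then (5) holds and $|R|\le m+k(2m+3)2^q$. ∎

**Proof (Theorem 3)** Given $\Phi$ and $k$, build the circuit of section 4.3 and the MDP of Proposition 6. Its length $L$ is polynomial in $n+m+k$. By Propositions 6(b) and 7, $F\le F_0$ whenever $\Phi$ is unsatisfiable.

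Suppose that a listing algorithm has one of the time bounds in the statement. Run it for the number of steps that this bound allows for $F_0$ facets. If it has not stopped, then $F>F_0$ and $\Phi$ is satisfiable. If it has stopped, evaluate $\omega$ at every listed facet weight. By Propositions 6(a) and 7, $\Phi$ is satisfiable iff some value is non-zero.

*Part (a).* We may assume that $\varepsilon\le1$ and that $\varepsilon$ and $c$ are rational. With $k$ fixed, the procedure takes time

$$F_0^{\,k-\varepsilon}(n+m)^{O(1)}=2^{(1-\varepsilon/k)n}(n+m)^{O(1)},$$

contrary to SETH.

*Part (b).* Take $k=\max(n,2)$, so that $q=1$. Then $F_0$ and $L$ are polynomial in $n+m$. An output-polynomial algorithm would decide satisfiability in polynomial time.

*Part (c).* Start from the MDP of part (b). Replace each state $j\ge1$, with actions $1,\dots,k_j$, by a chain of states $(j,1),\dots,(j,k_j)$, identifying $j$ with $(j,1)$. State $(j,a)$ has at most two actions.

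- The first costs $\beta^{1-a}g(j,a)$. It leads to each state $i$ with $1\le i<j$ with probability $\beta^{1-a}p(i|j,a)$, and otherwise to state 0. These are valid probabilities by (11).
- The second, present if $a<k_j$, costs nothing and leads to $(j,a+1)$.

Passing $a-1$ times and then taking the first action reproduces the bracket of action $a$ in (3). Hence the Bellman function is unchanged on the original states.

Finally, add a new initial state with one action of zero cost, leading to a uniformly chosen original state. The function $h$ is multiplied by $\beta$, so the facet weights are those of part (b). The new MDP has polynomial length, and the same procedure decides satisfiability in polynomial time. ∎
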